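# Deep ReLU networks of subexponential size approximate all bounded bandlimited functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every bounded function of $d$ variables with a fixed bandwidth can be approximated in $L^2([0,1]^d)$, to any fixed accuracy, by a ReLU network with seven hidden layers and $e^{o(d)}$ units. No integrability of the Fourier transform is assumed, and the theorem covers all functions with $|\partial^\alpha f|\le A^{|\alpha|}\alpha!$. Networks with one hidden layer need exponential size or exponential weights, and no network achieves polynomial size.

## 1. Introduction

A method suffers from the curse of dimensionality when its cost, at some fixed accuracy, grows exponentially with the number $d$ of variables. We show that a bound on the bandwidth is enough for deep networks to avoid this growth on bounded functions.

A *ReLU network* consists of units arranged in hidden layers. Each unit applies $\sigma(t)=\max(0,t)$ to an affine function of the inputs and of the units in earlier layers, and the output is one more such affine function. As in [15], the *depth* $L$ counts hidden layers and the *size* $W$ counts units. The *weights* are the coefficients of the affine functions, biases included.

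Most results that avoid the curse descend from Barron's theorem [2]; see [13] for a recent one. Montanelli, Yang and Du [15] treated generalized bandlimited functions on $B=[0,1]^d$, whose basic example is
$$f(x)=\int_{[-M,M]^d}F(w)e^{iw\cdot x}\,dw .$$
Their networks have size proportional to $C_F^2/\varepsilon^2$, where $C_F=\int|F|$. They point out that $C_F$ may be exponential in $d$. This leaves open whether it is the bandwidth or the smallness of $C_F$ that breaks the curse.

Results on analytic functions do not settle this question. They fix $d$ and let $\varepsilon\to0$ [9, 12, 19], assume that the variables decrease in importance [23], or concern particular families [4, 11]. For functions with all partial derivatives bounded by one, uniform approximation from linear information is known to be intractable [17]. To our knowledge, no subexponential network bound was known for general bounded bandlimited functions.

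We call $f:\mathbb R^d\to[-1,1]$ *bounded bandlimited* if its distributional Fourier transform is supported in $[-M,M]^d$. By Bernstein's inequality, such a function satisfies
$$|\partial^\alpha f|\le A^{|\alpha|}\alpha!\quad\text{on }B,\ \text{for all multi-indices }\alpha,\tag{1}$$
with $A=\max(M,1)$. Our main result, Theorem 3.3, states that for fixed $A$ and $\varepsilon$, every $f$ satisfying (1) is within $\varepsilon$ in $L^2(B)$ of a network with
$$L=7,\qquad W=e^{o(d)}.$$
The weights are also $e^{o(d)}$, so the gain does not come from storing information in very precise weights, a concern raised in [14].

The proof has three stages. The Hessian of $f$ has approximately low rank. As a consequence, the gradient lies near a subspace of bounded dimension that is cheap to compute. Once that subspace is known, $f$ has few degrees of freedom on each block of variables, and Maurey's theorem turns this into a network.

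Section 2 contains the structural results (Propositions 2.2, 2.3 and 2.5, Theorem 2.4). Their closest precedent is the theorem of Dinur, Friedgut, Kindler and O'Donnell [8] that bounded polynomials of low total degree are close to functions of few variables. Here the total degree may be proportional to $d$. Section 3 proves the main theorem and two lower bounds.

## 2. Structural properties of uniformly analytic functions

Matrices and tensors carry the Hilbert–Schmidt norm, and $\operatorname{dist}_r$ is the distance to the operators of rank at most $r$. All subspaces and nets below are chosen measurably.

**Definition 2.1 (Uniformly analytic maps).** Let $A\ge1$ and let $H$ be a separable real Hilbert space. We write $\mathcal A_d(A,H)$ for the set of smooth maps $u:B\to H$ with $\|\partial^\alpha u\|\le A^{|\alpha|}\alpha!$ for all $\alpha$, and $\mathcal A_d(A)$ when $H=\mathbb R$. We set
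$$\Delta_r(u)=\int_B\operatorname{dist}_r(Du)^2,\qquad \rho_u=\int_B uu^*,\qquad \operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log\rho .$$

Three simple facts will be used repeatedly. First, let $e_k$ be the integrated squared norm of column $k$ of $Du$ minus its best rank-$r$ approximation. If we keep the variables in a set $T$ and freeze the others at $y$, then
$$\int\Delta_r(u(\cdot,y))\,dy\le\sum_{k\in T}e_k,\qquad \sum_{k=1}^d e_k=\Delta_r(u).\tag{2}$$

Second, if $\rho\ge0$ has trace at most one, its ordered eigenvalues satisfy $\lambda_i\le1/i$. Hence
$$\sum_{i>N}\lambda_i\le \operatorname{Ent}(\rho)/\log N,\qquad N>1.\tag{3}$$

Third, given a set $I$ of coordinates, an integer $p$ and a shift $\omega\in[0,1]^I$, let $x^*$ be $x$ with $x_I$ replaced by $(\lfloor px_I\rfloor+\omega)/p$. For fixed $\omega$, the block $x^*_I$ ranges over a grid of $p^{|I|}$ points. If $x$ and $\omega$ are independent and uniform, then $x^*$ is uniform.

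**Proposition 2.2 (Hessians).** *For any $A\ge1$,*
$$\lim_{r\to\infty}\ \sup_{d}\sup_{f\in\mathcal A_d(A)}\ d^{-2}\int_B\operatorname{dist}_r(D^2f)^2=0 .$$

*Proof.* Fix $0<\beta<1/2$. For $x\in B$, let $J=\{i:\beta\le x_i\le1-\beta\}$. On average, the rows and columns outside $J$ contribute $O(A^4\beta d^2)$ to $\|D^2f\|^2$. Define, with coordinatewise operations,
$$F(g)=f\big(x+\beta\,1_J\sin(g/\sqrt d)\big),\qquad g\in\mathbb R^d.$$
Then $D^2F(0)$ is $\beta^2/d$ times the $J\times J$ part of $D^2f(x)$. It suffices to show that $\operatorname{dist}_r(D^2F(0))\to0$ uniformly in $d$, $f$ and $x$.

The partial derivatives of $F$ of order $j$ are $O_{j,A}(d^{-j/2})$. Those with distinct indices are at most $A^jd^{-j/2}$. Thus
$$\sup\|D^jF\|^2\le A^{2j}+O_{j,A}(1/d).\tag{4}$$

Suppose that $\operatorname{dist}_n(D^2F_n(0))\ge\tau>0$ along a sequence, so that $d>n$. Remove from $D^2F_n(0)$ its $n$ eigenvalues of largest modulus and normalize the remainder. This gives symmetric matrices $Q_n$ with
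$$\|Q_n\|=1,\qquad s_n:=\|Q_n\|_{\rm op}^{1/2}\to0,\qquad \langle D^2F_n(0),Q_n\rangle\ge\tau .$$
For $|t|<1/(2s_n)$, let $\Phi_n(t)$ be the mean of $F_n$ under the centered Gaussian measure with covariance $s_nI+2tQ_n$. Then $|\Phi_n|\le1$, and $\Phi_n^{(j)}(t)$ is the mean of $\langle D^{2j}F_n,\operatorname{Sym}Q_n^{\otimes j}\rangle$. The entries of $D^2F_n$ have Laplacian $O(1/d)$, so $\Phi_n'(0)\ge\tau-O(s_n)$.

Now $(2j)!\,\|\operatorname{Sym}Q_n^{\otimes j}\|^2$ is a sum, over permutations of $2j$ indices, of products of traces $\operatorname{tr}Q_n^{2a}$. The $2^jj!$ permutations that preserve the pairing contribute $1$ each. Every other term has a factor with $a\ge2$ and tends to zero. By (4),
$$\limsup_n\,\sup_t|\Phi_n^{(j)}(t)|\le A^{2j}\big(2^jj!/(2j)!\big)^{1/2}\le A^{2j}/\sqrt{j!}\,.$$
A subsequence therefore converges, locally uniformly with all derivatives, to a bounded function $\Phi$ on $\mathbb R$ that is entire of exponential type zero. Bernstein's inequality gives $\Phi'=0$, contradicting $\Phi'(0)\ge\tau$. ∎

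The next result is the core of the argument. Let $(P_\nu)$ be a finite family of operators on $H$ with $\sum P_\nu^*P_\nu=I$, and put $p_\nu=\|P_\nu u\|^2$. Let $p_{\nu,k}$ be the integral of $p_\nu$ over all variables except $x_k$, and set
$$\mathrm{TV}_k=\sum_\nu\int_0^1|p_{\nu,k}'| .$$
This quantity controls how much the label $\nu$ reveals about $x_k$.

**Proposition 2.3 (Flat marginals).** *For any $A\ge1$ and $\varepsilon>0$, there are constants $C=C(A,\varepsilon)$ and $C_r=C_r(A,\varepsilon)$, $r\ge1$, such that for all $d$, $r$, $u\in\mathcal A_d(A,H)$ and $(P_\nu)$,*
$$\sum_{k=1}^d\mathrm{TV}_k\le\varepsilon d+C\Delta_r(u)+C_r .$$

*Proof.* We always have $\mathrm{TV}_k\le2A$. So it suffices to find $\eta=\eta(A,\varepsilon)>0$ such that, for each $r$, the inequalities
$$\Delta_r(u)\le\eta d,\qquad \sum_k\math{\rm TV}_k>\varepsilon d$$
cannot both hold for arbitrarily large $d$. Suppose that they hold along a sequence. We fix $\eta$ in Step 3.

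Write $\mathbf P$ for the measure $p_\nu(x)\,dx$ on pairs $(\nu,x)$, and $\mathbf E$ for its integral. Its $x$-marginal has density at most one. Let $\theta=\nabla\log p_\nu$. By Cauchy–Schwarz,
$$\sum_\nu p_\nu\,(w\cdot\theta)^2\le4\|Du\,w\|^2,\qquad w\in\mathbb R^d.\tag{5}$$

*Step 1: choice of a scale.* For a set $R$ and $k\notin R$, let
$$\theta_k^R=\partial_k\log\int p_\nu\,dx_R=\mathbf E[\theta_k\mid\nu,x_{R^c}].$$
Let $\mathcal I(j)$ be the average of $\mathbf E(\theta_k^R)^2$ over $|R|=j$ and $k\notin R$. It is nonincreasing in $j$ and lies in $[0,4A^2]$. Along a subsequence it converges for every $j$. Fix $\ell$ such that the limit at $\ell$ is within $\eta$ of the infimum of the limits.

Let $n$ be large, and take $d$ large in terms of $n$. Draw disjoint sets $R$ and $S$ of sizes $\ell$ and $n$ uniformly, and include this draw in $\mathbf P$ and $\mathbf E$. Let $y$ be the coordinates outside $R\cup S$. For $k\in S$, let $\pi_k$ be the conditional density of $x_k$ given $(\nu,y)$, and put
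$$\vartheta_k=(\log\pi_k)'(x_k)=\theta_k^{R\cup S\setminus\{k\}}.$$
Jensen's inequality and orthogonality of martingale increments give
$$\mathbf E\sum_{k\in S}|\vartheta_k|\ge\varepsilon n,\qquad \mathbf E|\vartheta|^2\le4A^2n,\qquad \mathbf E\sum_{k\in S}(\vartheta_k-\theta_k^R)^2\le2\eta n.\tag{6}$$

*Step 2: a subspace that does not depend on $\nu$.* Place a shifted grid in the coordinates $R$. Let $U=U(x_{R^c})\subset\mathbb R^d$ be the sum of the row spaces of best rank-$r$ approximations to $Du$ at the $p^\ell$ grid points. We have $\|Du(x)-Du(x^*)\|\le2A^2\ell\sqrt d/p$. So, for large $p$ and a suitable shift,
$$\int_B\|Du\,\Pi_{U^\perp}\|^2\le3\eta d .$$
By (5), $\mathbf E|\Pi_{U^\perp}\theta|^2\le12\eta d$. The same holds for $\mathbf E[\theta\mid\nu,x_{R^c}]$, since $U$ does not depend on $x_R$. Let $U_S$ be the restriction of $U$ to the coordinates in $S$. Averaging over $S$ and using (6),
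$$\mathbf E\operatorname{dist}(\vartheta,U_S)^2\le30\eta n,\qquad \dim U_S\le rp^\ell .\tag{7}$$

*Step 3: a vector field that expands volume.* Let $s(t)=t/\sqrt{1+t^2}$. For small $\beta>0$, take a smooth $\chi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[\beta,1-\beta]$. Define
$$v_k=-\frac{\chi\,\pi_k'}{(\pi_k^2+\pi_k'^2+\beta^2)^{1/2}}\quad\text{if }\|\pi_k\|_{C^3}\le1/\beta,\qquad v_k=0\quad\text{otherwise}.$$
These functions of one variable are determined by $(\nu,y)$. They satisfy $|v_k|\le\chi$, and their $C^2$ norms are bounded in terms of $\beta$.

We have $\sum_\nu|\partial_k^jp_\nu|=O_A(1)$ for $j\le4$. The embedding $W^{4,1}\subset C^3$ on $[0,1]$ gives $\mathbf E\|\pi_k\|_{C^3}=O_A(1)$. Also, the term $\beta^2$ changes the quotient above by at most $\min(1,\beta/\pi_k)$. Hence, with $v_k$ and $\chi$ evaluated at $x_k$,
$$\mathbf E\big(v_k+s(\vartheta_k)\big)^2+\mathbf E\big(v_k+\chi s(\vartheta_k)\big)^2=O_A(\beta)\le\eta\tag{8}$$
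for a suitable $\beta$.

Put $Z=n^{-1}\sum_{k\in S}v_k'(x_k)$ and $c=\varepsilon^2/(12A)$. Cauchy–Schwarz and (6) give $n^{-1}\mathbf E\sum\vartheta_ks(\vartheta_k)\ge4c$. Integrating by parts, for small $\eta$,
$$\mathbf EZ=-\frac1n\mathbf E\sum v_k\vartheta_k\ge4c-2A\sqrt\eta\ge2c,$$
$$\mathbf EZ^2=-\frac1n\mathbf E\Big[Z\sum v_k\theta_k\Big]-\frac1{n^2}\mathbf E\sum v_kv_k''\le2A(\mathbf EZ^2)^{1/2}+O_\beta(1/n).$$
For large $n$ we obtain $\mathbf EZ^2\le9A^2$, and therefore $\mathbf P(Z\ge c)\ge c^2/(9A^2)$.

Take a $\sqrt{\eta n}$-net of the ball of radius $\sqrt{n/\eta}$ in $U_S$. Let $\mathcal L(x)$ be its image under $\xi\mapsto(-\chi(x_k)s(\xi_k))_{k\in S}$. This list does not depend on $\nu$, and it has at most $\Lambda$ elements, with $\Lambda$ independent of $n$ and $d$.

Let $v=(v_k(x_k))_{k\in S}$ and $\kappa=c/(8A)$. By (6)–(8),
$$\mathbf P\big(\operatorname{dist}(v,\mathcal L(x))>\kappa\sqrt n\big)=O(\eta/\kappa^2+A^2\eta).$$
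We can thus fix $\eta$, in terms of $A$ and $\varepsilon$ only, so that
$$G=\{Z\ge c,\ \operatorname{dist}(v,\mathcal L(x))\le\kappa\sqrt n\}\quad\text{satisfies}\quad\mathbf P(G)\ge c^2/(18A^2).$$

*Step 4: an entire function that decays too fast.* The functions $p_\nu$ extend holomorphically to the points within $\ell^\infty$-distance $1/A$ of $B$. For $|t|\le n^{1/4}$, let $\Phi_n(t)$ be the average over $R,S$ of
$$\int_B\sum_\nu1_G(\nu,x)\,p_\nu(x+tv/n)\,dx .$$
Then $\Phi_n(0)=\mathbf P(G)$. For real $t\ge0$ and fixed $\nu$, $y$, $x_R$, the map $x_S\mapsto x_S+tv/n$ is a diffeomorphism of $[0,1]^S$. On $G$ its Jacobian is at least $e^{ct-1}$. Changing variables,
$$0\le\Phi_n(t)\le e^{1-ct}.\tag{9}$$

For complex $t$ we need a maximal inequality. If $\alpha$ is supported in $S$ and $|\alpha|=j$, then $\sum_{k\in S}(\alpha_k+1)^2\le(\sqrt n+j)^2$. Induction on $j$, applied to the sum of $(\alpha!)^2$ over index sequences, gives
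$$\|D_S^ju\|\le A^j\sqrt n(\sqrt n+1)\cdots(\sqrt n+j-1).$$
By Taylor's formula and Minkowski's inequality, for $x\in B$ and $Ah\le1/2$,
$$\sum_\nu\ \sup_{e\in\mathbb C^S,\,|e|\le h}|p_\nu(x+e)|\le(1-Ah)^{-2\sqrt n}\le e^{4Ah\sqrt n}.$$
Apply this at the points $x+(\operatorname{Re}t)w/n\in B$, $w\in\mathcal L(x)$, with $h=(\kappa|t|+|\operatorname{Im}t|)/\sqrt n$. We get
$$|\Phi_n(t)|\le\Lambda\, e^{c|t|/2+4A|\operatorname{Im}t|}.\tag{10}$$

By Montel's theorem, a subsequence converges to an entire function $\Phi$ satisfying (9), (10) and $\Phi(0)>0$. Then $\Phi(t)\Phi(-t)$ has exponential type and is $O(e^{-c|t|/2})$ on $\mathbb R$. Its Fourier transform is analytic in a strip, and compactly supported by the Paley–Wiener theorem. It therefore vanishes, which contradicts $\Phi(0)>0$. ∎

We now pass from local rank to global rank. By (3), the next theorem says that a map whose Jacobian has nearly bounded rank stays close to one subspace of dimension $e^{o(d)}$. The alternation of conditioning and measurement in its proof is in the spirit of [5, 21].

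**Theorem 2.4 (Entropy of maps of low rank).** *For any $A\ge1$ and $\varepsilon>0$, there are constants $C=C(A,\varepsilon)\ge1$ and $C_r=C_r(A,\varepsilon)$, $r\ge1$, such that for all $d$, $r$ and $u\in\mathcal A_d(A,H)$,*
$$\operatorname{Ent}(\rho_u)\le\varepsilon d+C\Delta_r(u)+C_r .$$

*Proof.* Projecting $u$ on leading eigenvectors of $\rho_u$ does not increase $\Delta_r$, so we may assume $\dim H<\infty$. For $\Sigma\ge0$, let $\mathcal E(\Sigma)=\operatorname{Ent}(\Sigma)+\operatorname{tr}\Sigma\log\operatorname{tr}\Sigma$, which is homogeneous of degree one. We use three known facts.

* **(a)** If $\Sigma=\sum\Sigma_i$ and $t_i=\operatorname{tr}\Sigma_i$, then $0\le\mathcal E(\Sigma)-\sum\mathcal E(\Sigma_i)\le\sum t_i\log(\operatorname{tr}\Sigma/t_i)$ [16, Ch. 11].
* **(b)** For an orthogonal projection $\Pi$, we have $\mathcal E(\Sigma)\le\mathcal E(\Pi\Sigma\Pi+\Pi^\perp\Sigma\Pi^\perp)$ [16, Ch. 11].
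* **(c)** Let $\Sigma=\Sigma_1+\dots+\Sigma_q$ have trace one, and suppose $\tau=\sum\operatorname{tr}|\Sigma_a-\Sigma/q|\le1$. Then $\mathcal E(\Sigma)-\sum\mathcal E(\Sigma_a)\le4\tau\log q+2h_2(\tau)$, where $h_2$ is the binary entropy. This is the Alicki–Fannes inequality [1] for $\bigoplus_a\Sigma_a$ and $\bigoplus_a\Sigma/q$.

We also need a crude bound. For a box $Q\subset B$ with sides $a_k$,
$$\mathcal E\Big(\int_Quu^*\Big)\le A\,|Q|\sum_ka_k .\tag{11}$$
To prove it, expand $u$ in the cosine basis of $Q$, and let $\mu=\int_Q\|u\|^2\le|Q|$. By (a), the left side is at most $\mu$ times the Shannon entropy of the distribution $\|\hat u_m\|^2/\mu$. Under this distribution, $m_k$ has mean at most $a_k^2A^2|Q|/(\pi^2\mu)$. A nonnegative integer variable of mean $b$ has entropy at most $\log(1+b)+b\log(1+1/b)\le2\sqrt b$. Subadditivity gives (11).

Fix an integer $q\ge3A/\varepsilon$. Let $T$ contain each coordinate independently with probability $1/q$. We build a collection of pairs $(Q,P)$, each a box and an operator, starting from $(B,I)$. To each pair attach $\Sigma=\int_Q(Pu)(Pu)^*$.

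At stage $k=1,\dots,d$, treat each pair as follows. Cut $Q$ into $q$ equal slabs $Q_a$ in direction $k$, giving $\Sigma=\sum\Sigma_a$. Choose $a$ and an orthogonal projection $\Pi$ to maximize
$$t=|\operatorname{tr}\Pi(\Sigma_a-\Sigma/q)|.$$

* If $k\notin T$, replace the pair by $(Q_1,P),\dots,(Q_q,P)$.
* If $k\in T$, replace it by $(Q,\Pi P)$ and $(Q,\Pi^\perp P)$.

Let $t_k$ be the sum of the numbers $t$ at stage $k$. It depends only on $T\cap\{1,\dots,k-1\}$. The total trace is preserved and is at most one.

We follow the sum of $\mathcal E(\Sigma)$ over all pairs. If $k\in T$, it drops by at most $\log2$, by (a) and (b). If $k\notin T$, it drops by at most $\varepsilon+C't_k$, where $C'=C'(q,\varepsilon)$. This follows from (a), (c) and $\sum_a\operatorname{tr}|\Sigma_a-\Sigma/q|\le2qt$.

The operators $P_\nu$ attached to one final box $Q$ satisfy $\sum P_\nu^*P_\nu=I$. Put $\Gamma=\int_Quu^*$. The operators $P_\nu\Gamma P_\nu^*$ and $\Gamma^{1/2}P_\nu^*P_\nu\Gamma^{1/2}$ have the same spectrum, so (a) gives $\sum_\nu\mathcal E(P_\nu\Gamma P_\nu^*)\le\mathcal E(\Gamma)$. By (11), the final sum is at most $A(|T|+d/q)$. Averaging over $T$,
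$$\operatorname{Ent}(\rho_u)\le1+2\varepsilon d+C'\,\mathbb E\sum_{k=1}^dt_k.\tag{12}$$

Finally, freeze $y=x_{T^c}$. This selects a final box and its family $(P_\nu)$. Let $\mathrm{TV}_k(y)$ be the corresponding quantity for $u(\cdot,y)$. At a stage $k\in T$,
$$t=\Big|\int_Q(1_{Q_a}-1/q)\,\|\Pi Pu\|^2\Big|,$$
and $\|\Pi Pu\|^2$ is the sum of $p_\nu$ over the descendants of $(Q,\Pi P)$ that contain $y$. The factor $1_{Q_a}-1/q$ has mean zero in $x_k$. Integration by parts gives $t_k\le\int\mathrm{TV}_k(y)\,dy$.

By Proposition 2.3 with $\varepsilon/C'$, and by (2),
$$\sum_{k\in T}t_k\le\frac{\varepsilon}{C'}|T|+C\sum_{k\in T}e_k+C_r .$$
Since $t_k$ is independent of the event $k\in T$, taking expectations yields
$$\mathbb E\sum_{k=1}^d t_k\le\varepsilon d/C'+C\Delta_r(u)+qC_r.$$
Insert this in (12) and rename the constants. ∎

Our first application is to the gradient. The matrices $\rho_S$ below are local versions of the active subspace matrix [6].

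**Proposition 2.5 (Gradients).** *For any $A\ge1$ and $\eta,\gamma>0$, there is an integer $r$ with the following property. For all large $d$ and all $f\in\mathcal A_d(A)$, there are maps $V:B\to\mathbb R^{d\times r}$ and $a:B\to\mathbb R^r$ with*
$$|a|\le1,\qquad\int_B|\nabla f-Va|^2\le\eta d,\qquad\int_B\|V\|^2\le4A^2rd .$$
*Moreover $V=\sum_{|J|\le\gamma d}V_J(x_J)$, where the entries of $V_J$ are bounded by $2^{|J|}Ad$.*

*Proof.* The map $u=\nabla f/(A\sqrt d)$ belongs to $\mathcal A_d(2A,\mathbb R^d)$. Let $\rho_S=\int uu^*\,dx_S$, and let $E_j$ be the average of $\int_B\operatorname{Ent}(\rho_S)$ over $|S|=j$.

Fix $\varepsilon>0$. By Proposition 2.2, Theorem 2.4 and (2), there is an $\ell$ independent of $d$ and $f$ with $E_\ell\le\varepsilon\ell$. Since $E_0\ge0$, we have $E_{j+1}-E_j\le\varepsilon$ for some $j<\ell$.

The scalar inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ extends to traces of positive matrices by expanding in both eigenbases. As $\rho_{S\cup\{k\}}=\int\rho_S\,dx_k$, it gives
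$$\int_B\big(\operatorname{Ent}(\rho_{S\cup\{k\}})-\operatorname{Ent}(\rho_S)\big)\ge\int_B\big\|\rho_S^{1/2}-\rho_{S\cup\{k\}}^{1/2}\big\|^2 .$$
The right side is at least the mean variance of $\rho_S^{1/2}$ in the variable $x_k$. Let $\rho_S^{1/2}=\sum_JR_J(x_J)$ be the orthogonal Efron–Stein decomposition [18, Ch. 8]. For some $S$ of size $j$ we obtain
$$\sum_J|J|\int_B\|R_J\|^2\le\varepsilon d .$$
Also $\|R_J\|\le2^{|J|}$ pointwise. The truncation $R=\sum_{|J|\le\gamma d}R_J$ does not depend on $x_S$, and
$$\int_B\|R\|^2\le1,\qquad\int_B\|R-\rho_S^{1/2}\|^2\le\varepsilon/\gamma .$$

Let $\Pi$ be the spectral projection of $RR^*$ for $[\tau^2,\infty)$. For any integer $N\ge2$, we have $\|\Pi^\perp R\|^2\le N\tau^2+\operatorname{dist}_N(R)^2$. By (3) and (11),
$$\operatorname{dist}_N(\rho_S^{1/2})^2\le(2A\ell+1)/\log N .$$
Choose $N$ large and then $\tau$ small, independently of $d$. Since $\Pi$ does not depend on $x_S$,
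$$\int_B|\Pi^\perp u|^2=\int_B\|\Pi^\perp\rho_S^{1/2}\|^2=O(\varepsilon/\gamma).$$
Moreover $\Pi u=Rb$ for a vector $b(x)$ with $|b|\le1/\tau$.

Let $G$ be a $d\times r$ matrix of independent random signs, and set $a=G^*b/r$. The three integrals
$$\int_B|RGa-Rb|^2,\qquad\int_B|a|^2,\qquad\int_B\|RG\|^2$$
have means at most $3/(\tau^2r)$, $1/(\tau^2r)$ and $r$. Choose $G$ so that each is at most four times this bound. Put $V=A\sqrt d\,RG$, and replace $a$ by $0$ where $|a|>1$. Taking $\varepsilon$ small and then $r$ large gives the result. ∎

## 3. Approximation of bounded bandlimited functions by deep ReLU networks

As in [2, 15], we pass from an integral to a finite sum with Maurey's theorem [20].

**Theorem 3.1 (Maurey).** *Let $h$ be a random element of a Hilbert space with $\|h\|\le b$. For every $N\ge1$, some average of $N$ values of $h$ is within $b/\sqrt N$ of $\mathbb Eh$.*

Our integral representation uses kernels adapted to $f$ in place of Fourier modes. Let $N_\gamma=\sum_{j\le\gamma d}\binom dj$. A *$\gamma$-feature* is a sum of at most $N_\gamma$ integer-valued functions, each depending on at most $\gamma d$ variables and bounded by $Ad^22^{\gamma d}N_\gamma$.

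**Proposition 3.2 (Local reproducing kernels).** *For any $A\ge1$ and $\gamma,\zeta,\eta,\ell_0>0$, there are integers $\ell\ge\ell_0$ and $C_*$ with the following property. Let $d$ be large and $f\in\mathcal A_d(A)$. Split the variables into $m$ blocks $I$ with $\ell\le|I|\le2\ell$. Then there are self-adjoint operators*
$$K_Ig(x)=\int_{[0,1]^I}k_I\big(x_I,\xi;\lambda_I(x_{I^c})\big)\,g(\xi,x_{I^c})\,d\xi$$
*on $L^2(B)$ such that*

1. *$0\le K_I\le1$ and $|k_I|\le e^{2\zeta\ell}$;*
2. *$\lambda_I$ is a list of at most $C_*$ integers in $[-C_*,C_*]$, each a function of a single $\gamma$-feature;*
3. *$m^{-1}\sum_I\|f-K_If\|_{L^2}\le\eta$.*

*Proof.* Let $\varepsilon>0$ be small, and let $C$, $C_r$ be the constants of Theorem 2.4. Apply Proposition 2.5 with error $\varepsilon/C$ to obtain $r$, $V$ and $a$. Round the entries of each $V_J$ toward zero to multiples of $1/(dN_\gamma)$. This changes each entry of $V$ by at most $1/d$, and makes it a fixed multiple of a $\gamma$-feature. Take $\ell\ge\max(\ell_0,C_r/\varepsilon)$.

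Place a shifted grid of mesh $1/p$ in each block $I$. Let $\lambda_I(x_{I^c})$ record the entries of $pV$ in the rows $I$, at all grid points, rounded to integers and clipped to $[-p^2,p^2]$. This gives property 2.

Let $U_I(x)\subset\mathbb R^I$ be the span of the $r$ columns recorded at $x^*$. It depends only on $x_I$ and $\lambda_I$. If nothing is clipped at $x^*$, then
$$\operatorname{dist}(\nabla_If(x),U_I(x))\le|(\nabla f-Va)_I(x^*)|+O_{A,\ell,r}(1/p).$$
By Chebyshev's inequality, the probabilities of clipping at $x^*$ sum over the blocks to $O(A^2rd/p^2)$. Also $|\nabla_If|^2\le2\ell A^2$. So, for $p$ large independently of $d$ and for suitable shifts,
$$\sum_I\int_B\operatorname{dist}(\nabla_If,U_I)^2\le3\varepsilon d/C.\tag{13}$$

Let $b$ be a value of $\lambda_I$ of probability $w_{I,b}>0$. Define $u_{I,b}(x_I)=f(x_I,\cdot)$, viewed in $L^2$ of the normalized measure on $\{\lambda_I=b\}$. This map is uniformly analytic with constant $A$, and $\sum w_{I,b}\Delta_r(u_{I,b})$ is at most the left side of (13). Theorem 2.4 gives
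$$\sum_{I,b}w_{I,b}\operatorname{Ent}(\rho_{u_{I,b}})\le\varepsilon d+3\varepsilon d+mC_r\le5\varepsilon d .$$

On the fibers where $\lambda_I=b$, let $\Pi_I$ project $L^2([0,1]^I)$ on the $\lfloor e^{\zeta\ell}\rfloor$ leading singular functions of $u_{I,b}$. By (3),
$$\sum_I\|f-\Pi_If\|_{L^2}^2\le\frac{5\varepsilon d}{\zeta\ell}\le\frac{10\varepsilon m}\zeta .$$
Let $G$ be the set where the diagonal of the kernel of $\Pi_I$ is at most $e^{2\zeta\ell}$. Its complement has measure at most $e^{-\zeta\ell}$. The operator $K_I=1_G\Pi_I1_G$ has property 1, and since $|f|\le1$,
$$\|f-K_If\|_{L^2}\le\|f-\Pi_If\|_{L^2}+2e^{-\zeta\ell/2}.$$
Property 3 follows if $\varepsilon$ is small and $\ell$ is large. ∎

**Theorem 3.3 (Deep networks for uniformly analytic functions).** *For any $A\ge1$ and $0<\varepsilon,\delta<1$, there is an integer $d_0$ with the following property. For every $d\ge d_0$ and $f\in\mathcal A_d(A)$, there is a ReLU network $\tilde f$ with depth and size*
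$$L=7,\qquad W\le e^{\delta d},$$
*and with weights bounded by $e^{\delta d}$, such that*
$$\|\tilde f-f\|_{L^2(B)}\le\varepsilon .$$
*In particular, this holds for every bounded bandlimited function with $M\le A$.*

*Proof.* Call a quantity *moderate* if it is $e^{O(\delta d)}$ for large $d$, with an absolute implied constant. It suffices to reach error $5\varepsilon$ with moderate size and weights.

*Step 1: separating the fine digits.* Choose $0<\gamma_0\le\delta$ so that $2^{\gamma_0d}\binom{d+\lfloor\gamma_0d\rfloor}{d}\le e^{\delta d}$. Choose an integer $q\ge A/(\varepsilon\sqrt{\gamma_0})$, and write
$$x=(\hat x+\omega)/q,\qquad\hat x\in\{0,\dots,q-1\}^d,\quad\omega\in[0,1]^d .$$
For each $\hat x$, let $\mathcal P$ project on the cosine products $\prod_i\cos(\pi j_i\omega_i)$ with $\sum j_i\le\gamma_0d$. Parseval's identity for the gradient gives $\|f-\mathcal Pf\|_{L^2}\le\varepsilon$.

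The kernel $\mathcal P(\omega,\omega')$ is bounded by $e^{\delta d}$. For fixed $\omega'$, it is a combination, with moderate coefficients, of at most $e^{\delta d}$ functions $\cos(\pi j\cdot\omega)$ with $\sum|j_i|\le d$.

*Step 2: iterating the local kernels.* Choose $0<\gamma\le\gamma_0$ with $q^{2\gamma}\le e^\delta$, and let $T=\lceil4/\gamma\rceil$. Choose $0<\tau<1/4$ so that
$$\sum_{i\le2\tau n}\binom ni2^i\le e^{\gamma n/4}\quad\text{for all }n.$$
Apply Proposition 3.2 with $\zeta=\delta/T$, $\eta=\tau\varepsilon$ and $\ell_0=T$. Put $K=m^{-1}\sum K_I$ and $n=Tm\le d$, and define
$$b(t)=\sum_{i\le2\tau n}\binom ni(1-t)^it^{n-i}=\sum_{n/2\le s\le n}b_st^s .$$
Then $\sum|b_s|\le e^{\gamma n/4}$. As a binomial probability, $b$ maps $[0,1]$ to $[0,1]$ and tends to $1$ uniformly on $[1-\tau,1]$. Since $\|f-Kf\|_{L^2}\le\tau\varepsilon$, the spectral theorem gives
$$\|f-b(K)f\|_{L^2}\le\varepsilon+o(1).$$

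The power $K^s$ is the mean of the contractions $K_{I_1}\cdots K_{I_s}$ over independent uniform blocks. For $s\ge n/2$, the probability that more than $\gamma m$ blocks are never drawn is at most $2^me^{-\gamma n/2}$. Discard these sequences. This changes $b(K)f$ in $L^2$ by at most $2^me^{-\gamma n/4}\le(2/e)^m$. The resulting function $g$ satisfies
$$\|f-\mathcal Pg\|_{L^2}\le2\varepsilon+o(1).$$

*Step 3: sampling.* Draw $s$ with probability proportional to $|b_s|$. Draw the blocks $I_1,\dots,I_s$, and uniform points $\omega'\in[0,1]^d$ and $\xi_a\in[0,1]^{I_a}$. Let $x^0=(\hat x+\omega')/q$, and obtain $x^a$ from $x^{a-1}$ by replacing the block $I_a$ with $\xi_a$. Then $\mathcal Pg=\mathbb Eh$, where
$$h(x)=c\,\mathcal P(\omega,\omega')\,f(x^s)\prod_{a=1}^sk_{I_a}\big(x^{a-1}_{I_a},\xi_a;\lambda_{I_a}(x^{a-1}_{I_a^c})\big).\tag{14}$$
Here $c=\operatorname{sign}(b_s)\sum_j|b_j|$, except that $c=0$ for discarded sequences.

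Since $2\zeta\ell n\le2\delta d$, we have $|h|\le E:=e^{4\delta d}$. By Theorem 3.1, $\mathcal Pg$ is within $\varepsilon$ of an average of $\lceil E^2/\varepsilon^2\rceil$ functions of the form (14).

In each such function the random choices are fixed. The $i$th coordinate of $x^a$ is then either a constant or a function of $\hat x_i$. If $c\ne0$, the factor $f(x^s)$ depends on at most $2\gamma d$ digits $\hat x_i$, namely those in blocks never drawn.

*Step 4: the network.* We use one device throughout. Suppose that an affine function of earlier units takes integer values of moderate size. Then any function of it with moderate values is computed exactly by one more layer of moderate size and weights, by piecewise linear interpolation. We call this a *lookup*. A list of digits is treated as one integer by positional notation. The terms (14) are computed in parallel.

1. The first layer computes $\hat x$ with ramps of width $1/(qd^2)$. It is exact outside a set of measure at most $1/d$. We assume exactness in layers 2–6, so that $\omega=qx-\hat x$ is also available.

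2. The second layer evaluates the features needed at the points $x^a$. Each summand of a feature is a lookup on at most $q^{\gamma d}$ values. This layer also approximates $\mathcal P(\omega,\omega')$ to within $\varepsilon/(10E)$, by piecewise linear interpolation of each cosine.

3. The third layer obtains each entry of each label $\lambda_{I_a}$ by a lookup on its feature.

4. Each of the last $s+1$ factors $y$ in (14) is now a function of one moderate integer. A kernel factor depends on a label and at most $2\ell$ digits, and $f(x^s)$ has at most $q^{2\gamma d}$ arguments. Put $\upsilon=\varepsilon/(10dE)$. Approximate $y$ to within $\upsilon\max(1,|y|)$ by $\pm(1+\upsilon)^j$, with $j$ an integer and $|j|\le\upsilon^{-2}$. The fourth layer outputs $(d+2)j+1_{y<0}$ by a lookup.

5. The sum of these $s+1$ integers determines both the total exponent and the number of negative signs. A lookup in the fifth layer returns $c$ times the product of the rounded factors. The rounding changes (14) by at most $((1+\upsilon)^{d+1}-1)E\le\varepsilon/2$.

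6. The sixth layer multiplies this value by the approximation of $\mathcal P(\omega,\omega')$, to within $\varepsilon/10$. It uses $4ab=(a+b)^2-(a-b)^2$ and piecewise linear interpolation of the square.

7. The seventh layer clips the average of all terms to $[-1,1]$.

All sizes and weights are moderate. Outside the exceptional set, each term is computed to within $\varepsilon$. Clipping does not increase the distance to $f$, and it makes the contribution of the exceptional set $o(1)$. The total error is at most $4\varepsilon+o(1)$. ∎

We close the section by examining the depth, the size and the measure. First, one hidden layer does not suffice. The example is a matrix product of Rudin–Shapiro type [22]; for other depth separations, see [7, 10].

**Proposition 3.4 (Shallow networks).** *For any $M>0$ there is $c>0$ with the following property. For all large $d$, some bounded bandlimited function is at $L^2(B)$-distance at least $1/4$ from every network of depth one whose size and weights are at most $e^{cd}$.*

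*Proof.* Let $U$ be the plane rotation by $\pi/4$, and let $D(t)=\operatorname{diag}(e^{iMt},e^{-iMt})$. The vector $D(x_1)UD(x_2)U\cdots D(x_d)U(1,0)^T$ has norm one. So one of its four real components is a bounded bandlimited function $f$ with $\|f\|_{L^2(B)}\ge1/2$.

For every real $w$, the diagonal contraction $\hat D(w)=\int_0^1e^{-iwt}D(t)\,dt$ has an entry of modulus at most a constant $\lambda_0(M)<1$. The rotation $U$ maps no coordinate axis to a coordinate axis. Hence
$$\lambda:=\sup_{w,w'}\|\hat D(w)U\hat D(w')\|_{\rm op}<1,\qquad \sup_{w\in\mathbb R^d}\Big|\int_Bf(x)e^{-iw\cdot x}dx\Big|\le\lambda^{\lfloor d/2\rfloor}.\tag{15}$$

On an interval $[-R,R]$, the function $\sigma$ has a trigonometric expansion with absolute coefficient sum $O(R)$. A network $g$ as in the statement is therefore, on $B$, a combination of plane waves with absolute coefficient sum $O(de^{3cd})$. For small $c$, (15) gives $\langle f,g\rangle=o(1)$. Thus $\|f-g\|_{L^2}\ge1/2-o(1)$. ∎

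By (15), every function within $1/4$ of this $f$ has exponentially large $C_F$. So Theorem 3.3 cannot be recovered from the Fourier representation in [15], even after perturbing $f$.

Second, the size cannot be polynomial, and Lebesgue measure cannot be replaced by an arbitrary measure.

**Proposition 3.5 (Lower bounds at any depth).** *Fix $M>0$. Suppose that networks of size $W$, with any depth and weights, approximate all bounded bandlimited functions to within $1/4$ in $L^2(B)$. Then $W\ge\exp(cd^{1/5})$ for some $c>0$ and all large $d$. If $M\ge\pi$ and the uniform measure on $\{0,1\}^d$ is used instead, then $W\ge e^{cd}$.*

*Proof.* Let $m=\lfloor d^{1/5}\rfloor$, and take $m$ disjoint blocks of $m^4$ variables. Let $s_j$ be $M/m^2$ times the sum of $x_i-1/2$ over block $j$. Its density is symmetric and log-concave, with variance $M^2/12$. Hence its density modulo $2\pi$ is $O_M(1)$, and the signs $b_j=\operatorname{sign}\sin s_j$ are independent and uniform.

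Let $\varphi$ be the Fejér mean of degree $m^2$ of $\operatorname{sign}\sin$. It satisfies $|\varphi|\le1$ and has $L^1$ error $O(m^{-2}\log m)$. For $g:\{\pm1\}^m\to\{\pm1\}$, extended multilinearly, the function $g(\varphi(s_1),\dots,\varphi(s_m))$ is bounded bandlimited. It is within $o(1)$ of $g(b)$ in $L^2$, uniformly in $g$. So the sign of its approximating network equals $g(b)$ outside a set of measure at most $1/10$.

Choose a random point in each of the $2^m$ level sets of $b$. For some choice, at least half of all $g$ are matched on at least four fifths of the points. The networks then realize $2^{\Omega(2^m)}$ sign patterns on $2^m$ points. By Sauer's lemma, their VC dimension is $\Omega(2^m)$. It is also $O(W^2(W+d))$ [3], which proves the first claim. For the second, apply the same count to $g(\cos\pi x_1,\dots,\cos\pi x_d)$. ∎

## 4. Discussion

At fixed accuracy in $L^2(B)$, bounded bandlimited functions do not force exponential growth in $d$ on deep ReLU networks, however large $C_F$ is. With comparable weights, they do force it on shallow networks. The same theorem covers the class of [17], in which all partial derivatives are bounded by one. Since our networks take values in $[-1,1]$, it also holds in $L^p(B)$ for every $p<\infty$.

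Propositions 2.2 and 2.3 use compactness, so we obtain no explicit rate in $e^{o(d)}$. The true worst-case size lies between $\exp(cd^{1/5})$ and $e^{o(d)}$, and finding it is a natural next problem. We also do not know whether two hidden layers suffice, or whether the network can be constructed from samples of $f$ in subexponential time.
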